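\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Umom}{\mathcal{U}_{\mathrm{mom}}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\Reg}{Reg}

\begin{document}

\title[Near-Optimal Robust Recourse from One Linear Surrogate]{Near-Optimal Robust Recourse from One Linear Surrogate: Arbitrary Classifiers, Log-Concave Populations, Most Sampling Radii}
\author{Claude}
\date{Autonomous unpublished manuscript}

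\begin{abstract}
Model-agnostic recourse is often generated by fitting a linear surrogate to a black-box classifier and stepping to the surrogate's boundary. It is not evident that such a step should be valid, cheap, or robust to model shifts. We prove that it is approximately all three, for every Borel classifier, at most sampling radii. We assume that the cost is Euclidean, that the applicant comes from a log-concave population, and that the surrogate uses the exact class means under a Gaussian localization of that population. The regret of the step is its worst-case remaining distance to the future favorable region, plus its excess over the worst-case cost of an applicant who knows the future model. Suppose that the future model may revoke half of the local approvals. For a standard Gaussian population with approval rate $p_0$, the mean squared regret, integrated over the logarithm of the radius, is at most $8+16\log(1/p_0)$ in every dimension. For this population a similar bound holds over all future classifiers that preserve the local class proportions and means. In that shift model, accuracy $\eps$ can force a radius of $\exp(-\Omega(\eps^{-2}))$. Finally, if isolated positive samples are pruned, a radius polynomial in $\eps$ suffices to approach the current favorable region at nearly the least cost, disregarding a set of small probability. The number of label queries is linear in the dimension and exponential in a power of $1/\eps$.
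\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An applicant who is rejected by a classifier would like to know what to change in order to be accepted. Algorithmic recourse answers with an action of low cost~\cite{wachter,ustun}. Two difficulties arise in practice. The classifier is often a nonlinear black box, and it may be retrained before the applicant returns.

A common response to both is to work with a local linear surrogate such as LIME~\cite{lime}. The methods of~\cite{roar,dirrac} hedge against changes in the surrogate's parameters. Bui, Nguyen, Yue and Nguyen~\cite{cvas} make the surrogate itself robust. They label a local sample with the black box, describe model shifts as changes in the class covariances, and fit a coverage-validity-aware surrogate (CVAS). One projection onto this surrogate gives the recourse. Their theorems describe the surrogate, while the validity and cost of the recourse for the black box are assessed by experiment.

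Guarantees for the black box have required more structure. An optimal robust recourse can be computed for generalized linear models~\cite{kayastha}. ElliCE~\cite{ellice} optimizes over an ellipsoidal approximation of the set of near-optimal models. The method of~\cite{jabbari} assumes an oracle for approximate global optimization, and~\cite{yueksel} studies the validity of a one-shot step through curvature. Computational concentration of measure~\cite{emm,beigi} does treat arbitrary sets. Its algorithms are sequential, and their guarantees refer to the probability of the set or to a coordinatewise transport cost, rather than to the applicant's distance from the set.

This leaves open the question behind the surrogate approach: \emph{can one step to one local linear surrogate compete with the best robust recourse for an arbitrary classifier?} The favorable region may have many components, and the mean of the positive samples may lie far from all of them. We show that, for a random applicant and on average, this failure is confined to a few scales. For strongly log-concave populations their number is bounded in terms of the accuracy and the approval rate. It does not depend on the dimension or on the complexity of the classifier.

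\subsection{One-Step Recourse from Class Means}

Let $A\subseteq\R^d$ be the Borel set on which the black box is favorable. The applicant $X$ is drawn from a population $\pi$, and $p_0=\pi(A)\in(0,1)$ is the approval rate. The procedure has three components:
\begin{enumerate}[label=(\roman*),leftmargin=7mm]
\item a local sampler, which is the population conditioned on a noisy copy of the applicant;
\item a linear surrogate, which passes through the positive class mean and is normal to the difference of the class means;
\item a recourse step, which adds to $X$ the vector $\delta$ from the sampler's mean to the positive class mean.
\end{enumerate}
The surrogate is one of the asymptotic surrogates of~\cite{cvas}. The sampler differs from theirs, which is uniform on a ball around a boundary point.

\subsection{Contributions}

Throughout, $\pi$ is log-concave and costs are Euclidean. Class means are exact, except in Lemma~\ref{lem:sample} and Theorem~\ref{thm:alg}. Our results are as follows.
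\begin{itemize}[leftmargin=4mm]
\item A certificate. A number $R$, computed from the local approval rate and class means, bounds the distance from the recourse to the future favorable region (Proposition~\ref{prop:cert}). Consider Gaussian samplers, $d\ge3$, and shifts that preserve the class proportions and means. Then no recourse rule has worst-case root mean square distance below $\sqrt{R/2}$, up to an additive term that vanishes with the radius. The step achieves $\sqrt R$ (Theorem~\ref{thm:moment}).
\item Near-optimality at most radii. The expected certificate satisfies an exact conservation law across radii (Theorem~\ref{thm:law}). Consequently, the step has root mean square regret at most $\eps$ outside a set of radii of logarithmic length $O(\eps^{-2})$ (Theorem~\ref{thm:main}). This holds for shifts that retain a fixed fraction of the local approvals. For isotropic Gaussian populations it also holds for the moment-preserving shifts, where the order $\eps^{-2}$ is sharp (Proposition~\ref{prop:sharp}).
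\item Global cost bounds. For every input and every small radius, the step costs little more than the nearest counterfactual outside one set of small probability (Proposition~\ref{prop:cost}). At most radii it is nearly minimax against all shifts that revoke an exponentially small part of the population (Theorem~\ref{thm:pop}).
\item Pruning. After a set of probability $\eta$ is removed from $A$, one step nearly solves the nearest-counterfactual problem on average. The required inverse radius is polynomial in $1/\eps$ and $\log(1/\eta)$ (Theorem~\ref{thm:core}). A randomized version uses a number of label queries that is linear in $d$ and exponential in a power of $1/\eps$ (Theorem~\ref{thm:alg}).
\end{itemize}

Several ingredients are known. The sampler is Eldan's stochastic localization~\cite{eldan} in its Bayesian form~\cite{alaoui}. The derivative in the conservation law is Verd\'u's formula for mismatched estimation~\cite{verdu}, and the certificate rests on Talagrand's inequality~\cite{talagrand}. Gaussian smoothing is known to recover distances as the noise vanishes~\cite{varadhan}, also in infinite dimensions~\cite{hino}. Weighted means have been used to approximate proximal maps and projections in~\cite{osher,permenter}. The Lipschitz estimate in Lemma~\ref{lem:H} is of a kind familiar from randomized smoothing~\cite{salman}, and our pruning imitates the core of a graph~\cite{seidman}. To our knowledge, the new points are the one-step guarantee that is uniform over all sets and dimensions, and its minimax form under model shifts.

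Section~\ref{sec:surrogate} defines the surrogate and its certificate. Section~\ref{sec:shift} studies model shifts for a fixed sampler, and Section~\ref{sec:radii} varies the radius. Section~\ref{sec:prune} treats pruning. The appendix contains the proofs.

\section{The Class-Mean Surrogate}\label{sec:surrogate}

We write $|\cdot|$ for the Euclidean norm and $\|Y\|_2=(\E|Y|^2)^{1/2}$. A distribution is \emph{$\alpha$-log-concave} if it has a density $e^{-U}$ such that $U(x)-\alpha|x|^2/2$ is convex, with values in $(-\infty,\infty]$. We assume that $\pi$ is $\alpha$-log-concave for a given $\alpha\ge0$.

A \emph{radius} is a number $\sigma>0$ with $t=\sigma^{-2}-\alpha\ge0$. Given the input $X$, draw an independent $Z\sim\N(0,I)$, put $\xi=tX+\sqrt t\,Z$, and define the sampler
\begin{equation}\label{eq:sampler}
\nu(dz)\ \propto\ \exp\big(\xi^\top z-t|z|^2/2\big)\,\pi(dz).
\end{equation}
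For $\pi=\N(0,I)$ and $\alpha=1$, this is $\N\big((1-\sigma^2)X+\sigma\sqrt{1-\sigma^2}\,Z,\ \sigma^2I\big)$. Thus $\sigma$ is a standard deviation per coordinate.

The sampler has two useful properties. First, by Bayes' rule, $\nu$ is the law of $X$ given $\xi$. An average over $\nu$ is therefore an average over the applicants who receive this sampler. Second, $\nu$ is $\sigma^{-2}$-log-concave. The inequalities of Brascamp--Lieb~\cite{bl} and Talagrand~\cite{talagrand,bobkov} then state that, for every distribution $Q$,
\begin{equation}\label{eq:T2}
\mathrm{Cov}(\nu)\preceq\sigma^2I,\qquad W_2^2(\nu,Q)\le2\sigma^2\KL(Q\,\|\,\nu).
\end{equation}
Here $W_2$ is the quadratic Wasserstein distance and $\KL$ is relative entropy.

A \emph{label function} is a Borel map $g:\R^d\to[0,1]$ with $\pi(g)=\int g\,d\pi>0$. Unless stated otherwise, $g=\one_A$. Let $p=\nu(g)$, let $\nu_+=g\nu/p$ be the positive class, and let $\mu$ and $\mu_+$ be the means of $\nu$ and $\nu_+$. Define
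\[
\delta=\mu_+-\mu,\qquad h=\sigma\sqrt{2\log(1/p)},\qquad R=h^2-|\delta|^2.
\]
The recommended recourse is $X+\delta$.

\subsection{Relationship with the Coverage-Validity-Aware Surrogate}

Let $\mu_-$ be the mean of the negative class, and suppose that $\delta\neq0$. As the ambiguity radius of the negative class grows, the Quadratic and Bures surrogates of~\cite[Section~5]{cvas} converge to the hyperplane through $\mu_+$ with normal $\mu_+-\mu_-$. Since $\delta=(1-p)(\mu_+-\mu_-)$, the step $\delta$ projects $\mu$ onto that hyperplane.

The projection of $X$ itself is $X+\delta-uu^\top(X-\mu)$, where $u=\delta/|\delta|$. By~\eqref{eq:T2}, it differs from $X+\delta$ by at most $\sigma$ in root mean square.

\subsection{A Certificate}

For a future favorable region $A'$, always taken to be Borel, define the \emph{shortfall}
\[
\Sh(A')=\Big(\int\dist(x+\delta,A')^2\,\nu(dx)\Big)^{1/2}.
\]
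It is the further effort that the applicant needs after following the recommendation.

\begin{proposition}[Certificate]\label{prop:cert}
For every label function and every sampler~\eqref{eq:sampler}, we have $R\ge0$ and the following bounds.
\begin{enumerate}[label=(\roman*),leftmargin=7mm]
\item If $\nu_+(A')\ge c>0$, then $\Sh(A')\le\sqrt{R/c}+\sigma\sqrt{2\log(1/c)}$.
\item If $p'=\nu(A')>0$ and $\delta'$ is the step computed from $\one_{A'}$, then
\[
\Sh(A')^2\le R+2\sigma^2\log(p/p')+2\delta^\top(\delta-\delta').
\]
\end{enumerate}
\end{proposition}

In particular, $\Sh(A)\le\sqrt R$. A small shortfall gives actual approval when there is a margin. If $A'$ is the set on which an $L$-Lipschitz score is at least $\gamma>0$, then the score at $X+\delta$ is negative with conditional probability at most $L^2\Sh(A')^2/\gamma^2$.

\begin{lemma}[Estimated means]\label{lem:sample}
Let $\widehat\delta$ be the average of $k$ draws from $\nu_+$ minus the average of $k$ draws from $\nu$, all independent given the sampler. For every label function, $\E[|\widehat\delta-\delta|^2\mid\xi]\le(3\sigma^2d+2R)/k$. Collecting the positive draws by rejection takes $k/p$ labels in expectation.
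\end{lemma}

\section{The Class-Mean Surrogate under Model Shifts}\label{sec:shift}

Fix the sampler, and let $\U$ be a family of future favorable regions. Our benchmark is an applicant who is told the future model and moves straight to its favorable region. The worst-case cost of this applicant is
\[
V(\U)=\sup_{A'\in\U}\Big(\int\dist(x,A')^2\,\nu(dx)\Big)^{1/2}.
\]
By the triangle inequality, the root mean square cost and the worst-case shortfall of any recourse rule add up to at least $V(\U)$. We define the \emph{regret} of the step as
\[
\Reg(\U)=\sup_{A'\in\U}\Sh(A')+\max\{|\delta|-V(\U),\,0\}.
\]
A small regret means that the step is almost valid for every future model in $\U$, and that no rule with this property is much cheaper.

\subsection{Coverage Shifts}

For $c\in(0,1)$, let $\U_c=\{A':\nu_+(A')\ge c\}$. The future model must retain a fraction $c$ of the local approvals and is otherwise arbitrary.

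\begin{theorem}[Coverage shifts]\label{thm:cover}
For every classifier and every sampler~\eqref{eq:sampler},
\[
\Reg(\U_c)\le\big(\sqrt R+\sigma\big)\Big(\frac1{\sqrt c}+\frac1{\sqrt{1-c}}\Big).
\]
\end{theorem}

\subsection{Moment Shifts under Gaussian Assumptions}

The shifts in~\cite{cvas} keep the class means and alter the class covariances. We lift every restriction on the covariances. Let $\Umom$ consist of all regions that have the same probability and conditional mean under $\nu$ as $A$. When $\delta\ne0$, these are exactly the classifiers with the same two class means as the current one.

\begin{theorem}[Moment shifts]\label{thm:moment}
For every classifier and every sampler~\eqref{eq:sampler}, $\Sh(A')\le\sqrt R$ for all $A'\in\Umom$. If $\nu=\N(\mu,\sigma^2I)$, then the following also hold.
\begin{enumerate}[label=(\roman*),leftmargin=7mm]
\item $V(\Umom)\ge|\delta|-\sigma$, and hence $\Reg(\Umom)\le\sqrt R+\sigma$.
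\item Let $k$ be an integer with $2\le k\le d-1$. For every random point $T$ in $\R^d$ there is $A'\in\Umom$ with
\[
\|\dist(T,A')\|_2\ \ge\ \sqrt{(1-1/k)R}-\sigma\Big(3\sqrt k+\sqrt{2\log(4+4|\delta|/\sigma)}\Big).
\]
\end{enumerate}
\end{theorem}

The point $T$ may be produced by any rule that knows the applicant and the whole current classifier, at any cost. Thus a large certificate at a small radius means that no robust recourse exists in this shift model.

\section{Near-Optimality at Most Radii}\label{sec:radii}

Nothing so far forces $R$ to be small. If $A$ consists of very fine stripes, then $\delta$ is nearly zero while $h$ need not be. We now show that a large certificate uses up part of a finite budget.

\subsection{A Conservation Law}

We write $R_\sigma$, $h_\sigma$, and so on, to display the radius. Expectations are over $X\sim\pi$ and $Z$. Put $B(\sigma)=\E h_\sigma^2$.

\begin{theorem}[Conservation law]\label{thm:law}
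Let $\pi$ be $\alpha$-log-concave. For every label function $g$ and all radii $\underline\sigma<\bar\sigma$,
\begin{equation}\label{eq:law}
2\int_{\underline\sigma}^{\bar\sigma}\E R_\sigma\,\frac{d\sigma}\sigma=B(\bar\sigma)-B(\underline\sigma).
\end{equation}
Hence $B$ is nondecreasing. Moreover,
\begin{equation}\label{eq:B}
\E\dist(X,\{g>0\})^2\le B(\sigma)\le2\sigma^2\log\frac1{\pi(g)}+W_2^2\Big(\pi,\frac{g\pi}{\pi(g)}\Big).
\end{equation}
If $\alpha>0$, then also $B(\sigma)\le(2/\alpha)\log(1/\pi(g))$.
\end{theorem}

Call $\int_Sd\sigma/\sigma$ the \emph{logarithmic length} of a set $S$ of radii. The next theorem is our main result. Its expectations may be read as upper expectations, since the proof uses only the measurable bounds of Section~\ref{sec:shift}.

\begin{theorem}[One step is near-optimal at most radii]\label{thm:main}
Let $\pi$ be $\alpha$-log-concave. For every classifier, every $c\in(0,1)$ and every radius $\bar\sigma$,
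\[
\int_0^{\bar\sigma}\E\big[\Reg_\sigma(\U_c)^2\big]\frac{d\sigma}\sigma\le\frac{2\big(B(\bar\sigma)+\bar\sigma^2\big)}{c(1-c)}.
\]
If $\alpha=\bar\sigma=1$ and $c=1/2$, the right side equals $8+16\log(1/p_0)$. If $\pi=\N(x_0,\tau^2I)$ and $\alpha=\tau^{-2}$, then also
\[
\int_0^{\tau}\E\big[\Reg_\sigma(\Umom)^2\big]\frac{d\sigma}\sigma\le\tau^2\big(1+2\log(1/p_0)\big).
\]
In each case, the radii in the range of integration at which the mean squared regret exceeds $\eps^2$ have logarithmic length at most $\eps^{-2}$ times the right side.
\end{theorem}

The Gaussian case is also a smoothed analysis of an arbitrary input $x_0$. Suppose that some action $a$ is approved with probability at least $1/2$ when $x_0$ is perturbed by $\N(0,\tau^2I)$. Lemma~\ref{lem:H}(i) then gives $\tau\sqrt{2\log(1/p_0)}\le|a|+\tau\sqrt{2\log2}$. The total squared regret is therefore $O(|a|^2+\tau^2)$, however small $\tau$ is.

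Because $R$ is determined by the labeled sampler, it can be used to choose the radius.

\begin{corollary}[Choosing the radius]\label{cor:stop}
Let $\omega$ be uniform on $[0,1]$ and let $W$ be a standard Brownian motion, with $\omega$, $W$ and $X$ independent. For $i=0,1,\dots$, use the radius $\bar\sigma e^{-\omega-i}$ with $\xi=tX+W_t$, and stop as soon as $R\le\eps^2$. The expected number of rejected radii is at most $B(\bar\sigma)/(2\eps^2)$. Given $\omega$ and the observed values of $\xi$, the applicant has the law of the final sampler.
\end{corollary}

\subsection{Shifts Measured on the Population}

The families $\U_c$ and $\Umom$ depend on the sampler. We next compare the step with benchmarks defined by the population alone. Let
\[
H_\sigma(x)=\big(\E[h_\sigma^2\mid X=x]\big)^{1/2},
\]
where conditioning on $X=x$ means setting $\xi=tx+\sqrt t\,Z$. Since $|\delta|\le h$, this bounds the root mean square cost for the input $x$.

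\begin{proposition}[Cost for every input]\label{prop:cost}
Let $\pi$ be $\alpha$-log-concave. For every classifier, radius $\sigma$ and $\eta\in(0,1)$, there is $N\subseteq A$ with $\pi(N)\le\eta$ such that
\[
H_\sigma(x)\le\dist(x,A\setminus N)+2\sigma\sqrt{\log(4/\eta)}\qquad\text{for all }x\in\R^d.
\]
\end{proposition}

Thus a single shift of probability $\eta$ invalidates all substantially cheaper recourses, for all applicants at once. Some exceptional set is needed. Adding a dense null set to $A$ makes every distance zero and changes no class mean.

\begin{theorem}[Population shifts]\label{thm:pop}
Let $\pi$ be $\alpha$-log-concave and fix any classifier. Let $b>0$ satisfy $b^2\ge B(\bar\sigma)$, let $0<\kappa\le1/8$, and put $\eta_\sigma=\exp(-b^2/(\kappa\sigma^2))$. For all $\sigma\le\min\{\bar\sigma,\kappa^{3/2}b\}$ outside a set of logarithmic length $2\kappa^{-3}$, the following hold.
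\begin{enumerate}[label=(\roman*),leftmargin=7mm]
\item Every $A'$ with $\pi(A\setminus A')\le\eta_\sigma$ satisfies $\PP\big(\dist(X+\delta_\sigma,A')>\kappa b\big)\le9\kappa$.
\item Some $A'$ with $\pi(A\setminus A')\le\eta_\sigma$ satisfies $\|\delta_\sigma\|_2\le\|\dist(X,A')\|_2+2\kappa b$.
\end{enumerate}
\end{theorem}

The two parts use the same shift budget, so together they form a minimax statement. That budget is exponentially small in $\sigma^{-2}$.

\subsection{Sharpness}

The exceptional radii in Theorem~\ref{thm:main} can fill an interval of the length that it allows, up to a constant factor.

\begin{proposition}[Many consecutive bad radii]\label{prop:sharp}
Let $d\ge3$, $\pi=\N(0,I)$ and $\alpha=1$. For every $K$ above an absolute constant there is a classifier with $p_0\ge1/6$ that has the following property. For each $\sigma\in[e^{-K/4},1/K]$, with probability at least $1/10$ over the sampler, every random point $T$ satisfies
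\[
\sup_{A'\in\Umom}\|\dist(T,A')\|_2\ge\frac1{4\sqrt K}.
\]
\end{proposition}

The mean squared regret is then at least $1/(160K)$ on an interval of logarithmic length $K/4-\log K$. Taking $K$ of order $\eps^{-2}$ shows that the order $\eps^{-2}$ cannot be improved for moment shifts. Any radius below $1/K$ that achieves accuracy $\eps$ must be $\exp(-\Omega(\eps^{-2}))$, whatever recourse rule is used.

\section{Pruned Surrogates}\label{sec:prune}

The classifier in Proposition~\ref{prop:sharp} has sparser and sparser parts that lie closer and closer to the applicant. Removing isolated positive points avoids this behavior.

In this section $\pi$ is any log-concave population, and we take $\alpha=0$ in~\eqref{eq:sampler}. Let $D$ be an upper bound on $W_2(\pi,Q)$ over all distributions with $dQ/d\pi\le2/p_0$. If $\pi$ is $1$-log-concave, one may take $D^2=2\log(2/p_0)$. If $\pi$ has Poincar\'e constant $C_P$, one may take $D^2=8C_P/p_0$, because $W_2^2(\pi,Q)\le4C_P\,\chi^2(Q\,\|\,\pi)$ by~\cite{peyre}.

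\subsection{The Core of a Classifier}

\begin{theorem}[Core]\label{thm:core}
Let $\pi$ be log-concave, $0<\eta\le p_0/2$, $\sigma_0>0$ and $\eps_0=2\sigma_0\sqrt{\log(4/\eta)}$. For every classifier there is $A^\star\subseteq A$ with $\pi(A\setminus A^\star)\le\eta$ such that the steps computed from $\one_{A^\star}$ satisfy
\[
\int_0^{\sigma_0}\E\dist(X+\delta_\sigma,A^\star)^2\,\frac{d\sigma}\sigma\le\int_0^{\sigma_0}\E R_\sigma\,\frac{d\sigma}\sigma\le D\eps_0+\frac{\eps_0^2}2,
\]
and $\|\delta_\sigma\|_2\le\|\dist(X,A^\star)\|_2+\eps_0$ for every $\sigma\le\sigma_0$.
\end{theorem}

Cost and shortfall now refer to the same set $A^\star$. For accuracy $\eps\le D$, take $\sigma_0$ of order $\eps^2/(D\sqrt{\log(4/\eta)})$ and draw $\sigma$ log-uniformly from $[\sigma_0/e,\sigma_0]$.

\subsection{Solution Procedure}

A randomized form of pruning needs only label queries and draws from the samplers~\eqref{eq:sampler}. Given $0<\eps\le D$ and $0<\eta\le p_0/2$, put
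\[
J=\lceil128D^2/\eps^2\rceil,\qquad m=\lceil2J^2/\eta\rceil,\qquad\sigma_0^2=\frac{\eps^2}{4J\log m}.
\]
A point passes the test of level $0$ if it lies in $A$. To test $z$ at level $j\ge1$, generate $J$ independent samplers of radius $\sigma_0$ from the input $z$, and draw $m$ points from each. The point $z$ passes if it passes at level $j-1$ and each of the $J$ batches contains a point that passes at level $j-1$. All tests use fresh randomness.

The procedure draws $j$ uniformly from $\{1,\dots,J\}$ and $\sigma$ log-uniformly from $[\sigma_0/e,\sigma_0]$. It labels points by the test of level $j$ and returns the estimate $\widehat\delta$ of Lemma~\ref{lem:sample} with $k=d+2$.

\begin{theorem}[Recourse from label queries]\label{thm:alg}
Let $\pi$ be log-concave. For every classifier there is $N\subseteq A$ with $\pi(N)\le\eta$ such that
\[
\|\dist(X+\widehat\delta,A)\|_2\le\eps\qquad\text{and}\qquad\|\widehat\delta\|_2\le\|\dist(X,A\setminus N)\|_2+\eps.
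\]
For each $\beta\in(0,1)$, with probability at least $1-\beta$ the procedure makes at most $d\exp(CJ^2\log(m)/\beta)$ label queries, where $C$ is an absolute constant.
\end{theorem}

\section{Conclusions}

For a log-concave population and Euclidean cost, one step to the class-mean surrogate is a nearly minimax recourse at most sampling radii, whatever the classifier. The local approval rate and class means certify when the step can be trusted, and a conservation law limits how often the certificate can be large.

The results have limits. Validity is measured by distance, and turning it into approval requires a margin. We do not treat $\ell_1$ costs, mixed-integer constraints, or the boundary-centered sampler of~\cite{cvas}. Positive samples are rare at small radii, so our query bounds are not polynomial in the accuracy.

\appendix

\section{Proofs}

Write $\ell=\log(1/p)$, so that $h^2=2\sigma^2\ell$. Since $d\nu_+/d\nu=g/p$,
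\begin{equation}\label{eq:ell}
\ell=\KL(\nu_+\,\|\,\nu)+\int\log(1/g)\,d\nu_+\ \ge\ \KL(\nu_+\,\|\,\nu).
\end{equation}
We also use the following consequence of Minkowski's inequality. For every $1$-Lipschitz function $F$ and all distributions $P$ and $Q$,
\begin{equation}\label{eq:lip}
\|F\|_{L^2(P)}\le\|F\|_{L^2(Q)}+W_2(P,Q).
\end{equation}

\subsection{Proofs of Section~\ref{sec:surrogate}}

In this subsection and the next, the sampler is fixed and $X\sim\nu$.

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
By~\eqref{eq:T2} and~\eqref{eq:ell}, we can couple $X$ with $Y\sim\nu_+$ so that $\E|Y-X|^2\le h^2$. Since $\E(Y-X)=\delta$,
\begin{equation}\label{eq:couple}
\E|X+\delta-Y|^2=\E|Y-X|^2-|\delta|^2\le R.
\end{equation}
In particular, $R\ge0$.

For (i), let $Q$ be the law of $X$ given $Y\in A'$, and let $F(x)=\dist(x+\delta,A')$. By~\eqref{eq:couple}, $\|F\|_{L^2(Q)}^2\le R/c$. Also $dQ/d\nu\le1/c$, so $W_2(\nu,Q)\le\sigma\sqrt{2\log(1/c)}$. Now apply~\eqref{eq:lip}.

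For (ii), couple $X$ with $Y'\sim\nu(\cdot\mid A')$ so that $\E|Y'-X|^2\le2\sigma^2\log(1/p')$. Then
\[
\Sh(A')^2\le\E|X+\delta-Y'|^2\le2\sigma^2\log(1/p')-2\delta^\top\delta'+|\delta|^2,
\]
and the right side equals the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
By~\eqref{eq:T2}, $\E|X-\mu|^2\le\sigma^2d$. By~\eqref{eq:couple}, $\|Y-\mu_+\|_2\le\sigma\sqrt d+\sqrt R$. The estimator is unbiased, so its mean squared error is $(\E|X-\mu|^2+\E|Y-\mu_+|^2)/k\le(3\sigma^2d+2R)/k$. Each draw from $\nu$ is labeled positive with probability $p$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:shift}}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Because $2\log(1/c)\le1/c$, Proposition~\ref{prop:cert}(i) bounds the worst-case shortfall by $(\sqrt R+\sigma)/\sqrt c$.

To bound the excess cost, we may assume that $\delta\ne0$. Put $u=\delta/|\delta|$ and $r=(\sqrt R+\sigma)/\sqrt{1-c}$. For $Y\sim\nu_+$, the variable $u^\top(Y-\mu)$ has mean $|\delta|$. By~\eqref{eq:T2} and~\eqref{eq:couple}, its standard deviation is at most $\sigma+\sqrt R$. Chebyshev's inequality shows that
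\[
A'=A\cap\{x:u^\top(x-\mu)\ge|\delta|-r\}
\]
belongs to $\U_c$. Finally, $\dist(X,A')\ge|\delta|-r-u^\top(X-\mu)$. Taking expectations gives $V(\U_c)\ge|\delta|-r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
The first claim is Proposition~\ref{prop:cert}(ii) with $p'=p$ and $\delta'=\delta$. For the rest, rescale and move coordinates so that $\nu=\N(0,I)$ and $\delta=ae_1$ with $a\ge0$. Let $G$ be a standard normal variable, with law $\gamma$ and density $\phi$.

For (i), slide an interval of $\gamma$-measure $p$ from the symmetric position to the upper tail. Its conditional mean moves continuously from $0$ to the largest value that the first coordinate can have as conditional mean over a set of probability $p$. That value is at least $a$. Hence one such interval $I$ has conditional mean $a$, and $A'=\{x:x_1\in I\}$ belongs to $\Umom$. If $z$ is the left endpoint of $I$, then
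\[
a\le\E[G\mid G\ge z]\le\max\{z,0\}+1\le\E\dist(X,A')+1.
\]
This proves (i).

For (ii), put $\Lambda^2=2\log(4+4a)$. The claim is trivial if $R\le k+\Lambda^2$, so assume the opposite. By continuity, some interval $I$ of length $2$ has conditional mean $a$. It contains $[a-1,a]$ or $[a,a+1]$, so
\[
\gamma(I)\ge\gamma([a,a+1])\ge\phi(a)\int_0^1e^{-(a+1)y}\,dy\ge e^{-(a^2+\Lambda^2)/2}.
\]
For $r\ge0$ and $j=1,\dots,k$, define
\[
A_j=\big\{x:\ x_1\in I,\ \ r\le|x_{j+1}|\le r+1,\ \ |x_{i+1}|\le1\text{ for all }i\in\{1,\dots,k\}\setminus\{j\}\big\}.
\]
Each $A_j$ has conditional mean $ae_1$. Their common probability is
\[
M(r)=\gamma(I)\,\gamma([-1,1])^{k-1}\cdot2\gamma([r,r+1]).
\]
Since $\gamma([-1,1])\ge e^{-1/2}$, we have $M(0)\ge e^{-(a^2+\Lambda^2+k)/2}>e^{-(a^2+R)/2}=p$. We can therefore choose $r$ with $M(r)=p$, and then every $A_j$ belongs to $\Umom$. The bound $2\gamma([r,r+1])\ge2\phi(r+1)\ge e^{-1/2-(r+1)^2/2}$ gives $R\le\Lambda^2+k+(r+1)^2$. Hence
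\[
r\ge\sqrt R-\Lambda-\sqrt k-1.
\]

The map $v(x)=(|x_2|,\dots,|x_{k+1}|)$ is $1$-Lipschitz and sends $A_j$ into the ball of radius $\sqrt k$ around $re_j\in\R^k$. For every $x$, it follows that
\[
\Big(\frac1k\sum_{j}\dist(x,A_j)^2\Big)^{1/2}\ge\Big(\frac1k\sum_j|v(x)-re_j|^2\Big)^{1/2}-\sqrt k\ge r\sqrt{1-1/k}-\sqrt k.
\]
The last step uses that the mean squared distance to the points $re_j$ is smallest at their centroid. Substitute $x=T$ and average. For some $j$, $\|\dist(T,A_j)\|_2$ is at least the right side, which is at least $\sqrt{(1-1/k)R}-3\sqrt k-\Lambda$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:radii}}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
For $t+\alpha>0$, the functions
\[
\Phi(t,\xi)=\int e^{\xi^\top z-t|z|^2/2}\,\pi(dz),\qquad\Phi_g(t,\xi)=\int e^{\xi^\top z-t|z|^2/2}g(z)\,\pi(dz)
\]
are smooth and positive. Both solve $\partial_t\Phi+\frac12\Delta_\xi\Phi=0$. Moreover,
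\begin{equation}\label{eq:grad}
\ell=\log\Phi-\log\Phi_g,\qquad\nabla_\xi\log\Phi=\mu,\qquad\nabla_\xi\log\Phi_g=\mu_+.
\end{equation}

We first prove~\eqref{eq:B}. The coupling used for~\eqref{eq:couple} has $g(Y)>0$ almost surely, which gives the lower bound. For the upper bound, let $t>0$ and $\pi_g=g\pi/\pi(g)$. When $X$ has law $\pi$ or $\pi_g$, the vector $\xi$ has density $\Phi$ or $\Phi_g/\pi(g)$, respectively, relative to $\N(0,tI)$. The relative entropy of the first law with respect to the second is thus $\E\ell-\log(1/\pi(g))$. Both laws are mixtures of the Gaussians $\N(tx,tI)$, and
\[
\KL\big(\N(tx,tI)\,\|\,\N(ty,tI)\big)=t|x-y|^2/2.
\]
Joint convexity, applied along an optimal coupling of $\pi$ and $\pi_g$, gives
\[
\E\ell\le\log(1/\pi(g))+tW_2^2(\pi,\pi_g)/2.
\]
This also holds at $t=0$. Multiply by $2\sigma^2$ and use $t\sigma^2\le1$.

Next let $\xi_t=tX+W_t$, where $W$ is a standard Brownian motion independent of $X$. By It\^o's formula, $d\log\Phi(t,\xi_t)=\mu^\top d\xi_t-\frac12|\mu|^2dt$. The same holds for $\Phi_g$ with $\mu_+$ in place of $\mu$. Subtracting,
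\[
d\ell=-\delta^\top dW_t-\delta^\top(X-\mu)\,dt+\tfrac12|\delta|^2\,dt.
\]
On compact intervals of radii, $\E|\delta|^2\le B(\sigma)$ is bounded by~\eqref{eq:B}. The first term is therefore a martingale. The second has mean zero, because $\delta$ is a function of $\xi_t$ and $\mu=\E[X\mid\xi_t]$. Hence $\E\ell$ is absolutely continuous in $t$, with derivative $\frac12\E|\delta|^2$.

Since $B=2\sigma^2\E\ell$ and $dt/d\sigma=-2\sigma^{-3}$, for almost every $\sigma$ we get
\[
B'(\sigma)=\frac2\sigma\big(B(\sigma)-\E|\delta|^2\big)=\frac2\sigma\,\E R_\sigma.
\]
This proves~\eqref{eq:law}. If $\alpha>0$, then $\nu=\pi$ at the largest radius $\alpha^{-1/2}$, where $B$ equals $(2/\alpha)\log(1/\pi(g))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:law},
\[
\int_0^{\bar\sigma}\big(\E R_\sigma+\sigma^2\big)\frac{d\sigma}\sigma\le\frac{B(\bar\sigma)+\bar\sigma^2}2.
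\]
Theorem~\ref{thm:cover} gives $\Reg(\U_c)^2\le4(R+\sigma^2)/(c(1-c))$. If $\pi=\N(x_0,\tau^2I)$ and $\alpha=\tau^{-2}$, then every sampler has the form $\N(\mu,\sigma^2I)$, and Theorem~\ref{thm:moment} gives $\Reg(\Umom)^2\le2(R+\sigma^2)$. Integrate these bounds and use $B(\alpha^{-1/2})=(2/\alpha)\log(1/p_0)$. The last claim is Markov's inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stop}]
The expected number of indices $i$ with $R>\eps^2$ is $\int_0^{\bar\sigma}\PP(R_\sigma>\eps^2)\,d\sigma/\sigma$. By Markov's inequality and~\eqref{eq:law}, this is at most $B(\bar\sigma)/(2\eps^2)$.

As a function of $x$, the likelihood of the observations up to index $i$ is proportional to $\exp(\xi^\top x-t|x|^2/2)$, where $(t,\xi)$ are the latest values. So the conditional law of $X$ is the latest sampler. The event of stopping at $i$ is determined by $\omega$ and these observations, and does not alter this law.
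\end{proof}

The remaining results need the following lemma. For a label function and a radius, let
\[
s(x)=\E[p\mid X=x]
\]
be the expected local approval rate at $x$.

\begin{lemma}[Local approval rates]\label{lem:H}
For every label function and radius, the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=7mm]
\item The function $h$ is $\sigma^2$-Lipschitz in $\xi$, and $H_\sigma$ is $1$-Lipschitz.
\item For all $x$, $s(x)\le\exp(-H_\sigma(x)^2/(4\sigma^2))$.
\item For all $q>0$, $\int_{\{s<q\}}g\,d\pi\le4q$.
\end{enumerate}
Consequently, if $q\in(0,1)$ and $s\ge q$ on a set $S$, then
\begin{equation}\label{eq:Hdist}
H_\sigma(x)\le\dist(x,S)+2\sigma\sqrt{\log(1/q)}\qquad\text{for all }x.
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:grad} and $R\ge0$, we have $|\nabla_\xi\ell|=|\delta|\le\sigma\sqrt{2\ell}$. Thus $\sqrt{2\ell}$ is $\sigma$-Lipschitz in $\xi$. Since $\xi=tx+\sqrt t\,Z$ and $t\sigma^2\le1$, the function $h$ is $1$-Lipschitz in $x$ for each $Z$. Minkowski's inequality gives (i).

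For (ii), fix $x$. Then $F=\sqrt{2\ell}$ is a $1$-Lipschitz function of $Z$, whose law we denote by $\gamma_d$. Let $Q=e^{-F^2/2}\gamma_d/s(x)$, which is a probability distribution. By Talagrand's inequality for $\gamma_d$ and~\eqref{eq:lip},
\[
\log\frac1{s(x)}=\KL(Q\,\|\,\gamma_d)+\frac{\|F\|_{L^2(Q)}^2}2\ge\frac{W_2^2(\gamma_d,Q)+\|F\|_{L^2(Q)}^2}2\ge\frac{\|F\|_{L^2(\gamma_d)}^2}4=\frac{H_\sigma(x)^2}{4\sigma^2}.
\]

For (iii), Markov's inequality gives $\PP(p<2q\mid X=x)\ge1/2$ whenever $s(x)<q$. Since $\E[g(X)\mid\xi]=p$,
\[
\frac12\int_{\{s<q\}}g\,d\pi\le\E\big[g(X)\one_{\{p<2q\}}\big]=\E\big[p\,\one_{\{p<2q\}}\big]\le2q.
\]
Finally, (ii) bounds $H_\sigma$ by $2\sigma\sqrt{\log(1/q)}$ on $S$, and (i) extends this to~\eqref{eq:Hdist}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
Take $N=A\cap\{s<\eta/4\}$. Apply Lemma~\ref{lem:H}(iii), and then~\eqref{eq:Hdist} with $S=A\setminus N$.
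\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
Exclude the radii at which $\E R_\sigma>\kappa^3b^2$ or $B(\sigma)-B(\kappa^2\sigma)>\kappa^2b^2$. By~\eqref{eq:law}, the first set has logarithmic length at most $\kappa^{-3}/2$. The second has logarithmic length at most $2\kappa^{-2}\log(1/\kappa)$, because $B$ is nonnegative and nondecreasing, so that
\[
\int_0^{\bar\sigma}\big(B(\sigma)-B(\kappa^2\sigma)\big)\frac{d\sigma}\sigma\le\int_{\kappa^2\bar\sigma}^{\bar\sigma}B(\sigma)\frac{d\sigma}\sigma\le2b^2\log(1/\kappa).
\]
The total is at most $2\kappa^{-3}$. Fix a remaining radius and put $M=\log(1/\eta_\sigma)\ge\kappa^{-4}$.

For (i), we have $\E\,\nu(A\setminus A')=\pi(A\setminus A')\le e^{-M}$. Markov's inequality gives
\[
\PP(\ell>M/2)\le\frac{B(\sigma)}{\sigma^2M}\le\kappa,\qquad\PP\big(\nu(A\setminus A')>\tfrac12e^{-M/2}\big)\le2e^{-M/2}\le\kappa.
\]
Outside these two events, $\nu_+(A')\ge1/2$, so $\Sh(A')^2\le4R+3\sigma^2$ by Proposition~\ref{prop:cert}(i). Both events are determined by $\xi$. Therefore
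\[
\PP\big(\dist(X+\delta,A')>\kappa b\big)\le2\kappa+\frac{4\,\E R_\sigma+3\sigma^2}{\kappa^2b^2}\le9\kappa.
\]

For (ii), apply Proposition~\ref{prop:cost} with radius $\kappa^2\sigma$ and budget $\eta_\sigma$, and put $A'=A\setminus N$. The additive term there is at most $2\kappa^2\sigma\sqrt{2M}=\sqrt8\,\kappa^{3/2}b\le\kappa b$. Hence
\[
\|\delta_\sigma\|_2\le\sqrt{B(\sigma)}\le\sqrt{B(\kappa^2\sigma)}+\kappa b=\|H_{\kappa^2\sigma}(X)\|_2+\kappa b\le\|\dist(X,A')\|_2+2\kappa b.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The sampler is $\N(\mu,\sigma^2I)$ with $\mu_1\sim\N(0,1-\sigma^2)$. For $\sigma\le1/2$, the event $\mu_1\in[-2,-1]$ has probability at least $\PP(2/\sqrt3\le G\le2)>1/10$, where $G$ is standard normal. We work on this event.

First consider the label function $g(x)=\exp(-e^{-Kx_1})$, for which $\pi(g)\ge1/(2e)>1/6$. Only the first coordinate of $\delta$ is nonzero. Let $Y\sim\nu_+$. The density of $Y_1$ is proportional to $\exp(-(y-\mu_1)^2/(2\sigma^2)-e^{-Ky})$, and its derivative integrates to zero. Together with Jensen's inequality, this gives
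\[
\delta_1=K\sigma^2\,\E e^{-KY_1}\ge K\sigma^2e^{-K(\mu_1+\delta_1)}.
\]
If $\delta_1<1/2$, the right side would exceed $K\sigma^2e^{K/2}\ge1$. Thus $\delta_1\ge1/2$. By~\eqref{eq:T2}, $2\sigma^2\KL(\nu_+\|\nu)\ge|\delta|^2$, so~\eqref{eq:ell} yields
\[
R\ge2\sigma^2\,\E e^{-KY_1}=2\delta_1/K\ge1/K.
\]
Also $p\ge e^{-1}\PP(G\ge2/\sigma)\ge e^{-1}\phi(1+2/\sigma)$, which gives $|\delta|^2\le h^2\le8$.

We now replace $g$ by a classifier. Let $A_n$ be the set of $x$ such that the fractional part of $nx_2$ is at most $g(x_1)$. For an integrable function $w$ of total variation $\mathrm{TV}(w)$ and any $c\in[0,1]$,
\[
\Big|\int w(y)\big(\one_{\{\mathrm{frac}(ny)\le c\}}-c\big)\,dy\Big|\le\frac{\mathrm{TV}(w)}n,
\]
because the second factor is bounded by one and has mean zero on each period. Apply this in the coordinate $x_2$, to its Gaussian density and to that density multiplied by $x_2-\mu_2$. As $n\to\infty$, the probability and the centered first moment of $A_n$ under $\nu$ converge to those of $g$. The convergence is uniform over $\mu_1\in[-2,-1]$, the other coordinates of $\mu$, and $\sigma\in[e^{-K/4},1/2]$. On this range $p$ is bounded away from zero. Likewise, $\pi(A_n)\to\pi(g)$.

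For large $n$, the region $A=A_n$ therefore has $p_0\ge1/6$, and satisfies $R\ge1/(2K)$ and $|\delta|\le3$ throughout the range. Theorem~\ref{thm:moment}(ii) with $k=2$ bounds the worst-case distance below by
\[
\frac1{2\sqrt K}-\sigma\Big(3\sqrt2+\sqrt{2\log(4+12/\sigma)}\Big).
\]
For $\sigma\le1/K$, the subtracted term is $O(\sqrt{\log K}/K)$. It is below $1/(4\sqrt K)$ when $K$ is large.
\end{proof}

\subsection{Proofs of Section~\ref{sec:prune}}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Work at radius $\sigma_0$, and put $q=\eta/4$ and $A_0=A$. Given $A_j$, define
\[
p^{(j)}=\nu(A_j),\qquad s_j(x)=\E[p^{(j)}\mid X=x],\qquad A_{j+1}=A_j\cap\{s_j\ge q\}.
\]
Let $A^\star=\bigcap_jA_j$. As in the proof of Lemma~\ref{lem:H}(iii),
\[
\tfrac12\pi(A_j\setminus A_{j+1})\le\PP\big(X\in A_j\setminus A_{j+1},\ p^{(j)}<2q\big)=\E\big[(p^{(j)}-p^{(j+1)})\one_{\{p^{(j)}<2q\}}\big].
\]
For each sampler the sequence $p^{(j)}$ is nonincreasing. The sum over $j$ of the last integrand therefore telescopes to at most $2q$. Hence $\pi(A\setminus A^\star)\le4q=\eta$.

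By dominated convergence, the function $s$ associated with $\one_{A^\star}$ equals $\lim_js_j$. It is at least $q$ on $A^\star$. Put $d^\star=\|\dist(X,A^\star)\|_2$. By~\eqref{eq:Hdist}, $B(\sigma_0)\le(d^\star+\eps_0)^2$. The cost bound follows from $\|\delta_\sigma\|_2^2\le B(\sigma)\le B(\sigma_0)$.

Since $\pi(A^\star)\ge p_0/2$, we have $d^\star\le W_2(\pi,\pi(\cdot\mid A^\star))\le D$. Equations~\eqref{eq:law} and~\eqref{eq:B} give
\[
2\int_0^{\sigma_0}\E R_\sigma\,\frac{d\sigma}\sigma\le(d^\star+\eps_0)^2-(d^\star)^2\le2D\eps_0+\eps_0^2.
\]
Proposition~\ref{prop:cert}(i) with $c=1$ gives the remaining inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $g_j(z)$ be the probability that $z$ passes the test of level $j$. Write $B_j(\cdot)$ for the function $B$ associated with $g_j$. Write $p^{(j)}$, $s_j$ and $H_j$ for the quantities $p$, $s$ and $H$ associated with $g_j$ at radius $\sigma_0$. By construction,
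\begin{equation}\label{eq:rec}
g_j(z)=g_{j-1}(z)\Big(1-\E\big[(1-p^{(j-1)})^m\mid X=z\big]\Big)^J.
\end{equation}

\emph{Step 1: little mass is removed.} By~\eqref{eq:rec},
\[
\pi(g_{j-1})-\pi(g_j)\le J\,\E\big[g_{j-1}(X)(1-p^{(j-1)})^m\big]=J\,\E\big[p^{(j-1)}(1-p^{(j-1)})^m\big]\le J/m.
\]
Thus $\pi(g_j)\ge p_0-\eta/2\ge p_0/2$ for all $j\le J$. Since $2/p_0\le m$, inequality~\eqref{eq:B} gives
\begin{equation}\label{eq:Bj}
B_j(\sigma_0)\le2\sigma_0^2\log m+D^2\le2D^2.
\end{equation}

\emph{Step 2: pruning prevents $B$ from dropping.} We have $1-(1-p)^m\le mp$. Hence~\eqref{eq:rec} and Lemma~\ref{lem:H}(ii) imply
\[
\log\frac1{g_j(z)}\ge J\log\frac1{m\,s_{j-1}(z)}\ge\frac{JH_{j-1}(z)^2}{4\sigma_0^2}-J\log m.
\]
Fix a sampler $\nu$ of radius $\sigma=\sigma_0/e$, and form $\nu_+$ and $\ell$ from $g_j$. By~\eqref{eq:ell} and~\eqref{eq:T2},
\[
\ell+J\log m\ge\frac{W_2^2(\nu,\nu_+)}{2\sigma^2}+\frac{J\,\|H_{j-1}\|_{L^2(\nu_+)}^2}{4\sigma_0^2}\ge\frac{\|H_{j-1}\|_{L^2(\nu)}^2}{2\sigma^2+4\sigma_0^2/J}.
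\]
The second inequality uses Cauchy--Schwarz and~\eqref{eq:lip}. Averaged over the sampler, the last numerator becomes $\E H_{j-1}(X)^2=B_{j-1}(\sigma_0)$. Multiply by $2\sigma^2$, and use $2e^2\le15$ and~\eqref{eq:Bj}:
\[
B_j(\sigma_0/e)\ge\frac{B_{j-1}(\sigma_0)}{1+15/J}-\sigma_0^2J\log m\ge B_{j-1}(\sigma_0)-\frac{30D^2}J-\frac{\eps^2}4.
\]

\emph{Step 3: the shortfall.} Now let expectations include the random level and radius. The interval $[\sigma_0/e,\sigma_0]$ has logarithmic length one. By~\eqref{eq:law} and Step~2,
\[
2\,\E R=\frac1J\sum_{j=1}^J\big(B_j(\sigma_0)-B_j(\sigma_0/e)\big)\le\frac{B_J(\sigma_0)}J+\frac{30D^2}J+\frac{\eps^2}4\le\frac{\eps^2}2.
\]
Each $g_j$ vanishes outside $A$, so Proposition~\ref{prop:cert}(i) gives $\|\dist(X+\delta,A)\|_2\le\eps/2$. By Lemma~\ref{lem:sample},
\[
\|\widehat\delta-\delta\|_2^2\le\frac{3\sigma_0^2d+\eps^2/2}{d+2}\le\frac{\eps^2}4.
\]
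This proves the first inequality of the theorem.

\emph{Step 4: the cost.} Let $N=A\cap\{s_J<\eta/8\}$. By Step~1 and Lemma~\ref{lem:H}(iii),
\[
\pi(N)\le\int(\one_A-g_J)\,d\pi+\int_Ng_J\,d\pi\le\eta.
\]
For $j\le J$ and $\sigma\le\sigma_0$, we have $B_j(\sigma)\le B_j(\sigma_0)\le B_J(\sigma_0)$, because $g_j\ge g_J$. Since $8/\eta\le m$, inequality~\eqref{eq:Hdist} gives
\[
\|\delta\|_2\le\|H_J(X)\|_2\le\|\dist(X,A\setminus N)\|_2+2\sigma_0\sqrt{\log m}\le\|\dist(X,A\setminus N)\|_2+\eps/2.
\]
Adding the estimation error proves the second inequality.

\emph{Step 5: the queries.} One test makes at most $(1+Jm)^J$ label queries. By~\eqref{eq:Bj}, $\E\ell\le e^2D^2/\sigma_0^2\le\frac12J^2\log m$. Hence $1/p\le\exp(J^2\log(m)/\beta)$ with probability at least $1-\beta/2$. Given the level and the sampler, the number of tested draws exceeds $2(d+2)/(\beta p)$ with probability at most $\beta/2$. Multiplying these bounds gives the stated query count.
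\end{proof}

\end{document}
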